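\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\zR}{\mathbb R}
\newcommand{\zE}{\mathbb E}
\newcommand{\ve}{\varepsilon}
\newcommand{\cG}{\mathcal G}

\begin{document}

\title[Maxima at the vertices of a simplex]{Absolute and relative maxima of Gaussian polynomials at the vertices of a simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Homogeneous polynomial, simplex, orthant probabilities, Bernstein coefficients}
\subjclass[2020]{46G25, 60G15, 60G70}

\begin{abstract}
We show that a $k$-homogeneous polynomial, chosen with the Gaussian measure of the Bombieri norm, attains its absolute maximum over the zero-centered regular $n$-simplex at a vertex with probability tending to one as $n$ grows, uniformly in the degree $k\geq2$. For fixed $k$, the probability that it does not is asymptotic to $k!\,k^{-1/2}(4\pi\log n)^{(k-1)/2}n^{1-k}$. Both statements also hold for the standard simplex. For the zero-centered simplex and every $k\geq 2$, we also prove that the probability of having no relative maximum at any vertex is asymptotic to the value it would take if the vertices were independent. Pinasco, Smucler and Zalduendo had shown that this last probability tends to zero for fixed $k>4$.
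\end{abstract}

\maketitle

\section*{Introduction}

How likely is a homogeneous polynomial in many variables to attain a maximum at a vertex of a given polytope? Questions of this kind were raised in \cite{CZ}, and have been studied for the unit ball of $\ell_1^n$ (\cite{PGV}, \cite{PZ1}), for a single vertex of given sharpness \cite{PZ2}, and for the cube \cite{PZ3}. For the zero-centered regular simplex $\Delta$ of dimension $n$, and the Gaussian measure of the Bombieri norm, Pinasco, Smucler and Zalduendo \cite[Theorem 3.2]{PSZ} proved that a polynomial of fixed degree $k>4$ has a \emph{relative} maximum at some vertex with probability tending to one.

The \emph{absolute} maximum has been studied in Optimization, for quadratic forms on the standard simplex $\Delta^+$. With the same measure, X. Chen and Peng \cite{CP} showed that it is attained on an edge with probability tending to one. Recently X. Chen \cite{Chen} proved that it is attained at a vertex, outside an event whose probability is asymptotic to $2\sqrt{2\pi\log n}/n$, and also computed terms of lower order. We know of no corresponding result in higher degree.

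In this paper we remove the restriction $k>4$ from the theorem of \cite{PSZ} and replace the relative maximum by the absolute one. Let $Q(n,k)$ be the probability that the absolute maximum is not attained at a vertex. On both $\Delta$ and $\Delta^+$ we prove that, for each fixed $k\geq2$,
$$
Q(n,k)\sim\frac{k!}{\sqrt k}\,\frac{(4\pi\log n)^{(k-1)/2}}{n^{k-1}}\qquad(n\to\infty)
$$
(Theorem \ref{absolute}). The case $k=2$ on $\Delta^+$ is the theorem of \cite{Chen}. We also prove that $\sup_{k\geq2}Q(n,k)\sim Q(n,2)$ (Theorem \ref{uniform}), so the absolute maximum lies at a vertex with probability tending to one however fast the degree grows.

It is far less likely that no vertex of $\Delta$ is even a relative maximum, and we determine this probability too. Let $f(n,\rho)$ be the \emph{orthant probability} that $n$ jointly normal standard variables with common correlation $\rho$ are all positive. By \cite{PSZ}, a given vertex is a relative maximum with probability $f(n,\rho_n)$, where $\rho_n=(nk+k-1)/(n(k+1)+k-1)$. We show in Corollary \ref{none} that, uniformly in $k\geq2$, the probability that no vertex is a relative maximum equals
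$$
(1+o(1))\,\bigl(1-f(n,\rho_n)\bigr)^{n+1}.
$$
For fixed $k$ this is $\exp(-n^{1-1/k+o(1)})$, and the number of vertices which are relative maxima satisfies a central limit theorem.

In \cite{PSZ} the dependence between vertices is controlled in total variation. The resulting error is additive, and is much larger than the probability just displayed. We use instead the Gaussian H\"older and reverse H\"older inequalities of W.-K. Chen, Dafnis and Paouris \cite{CDP}, which give multiplicative errors. For $k=2$ the gradients at different vertices are strongly dependent, and a further argument is needed. For the absolute maximum we start from the classical fact that the values of a polynomial on a simplex are convex combinations of its Bernstein coefficients (see \cite{KLP}). As in \cite{Chen}, we then use a discriminant condition along edges, condition on the values at the vertices, and find that the main term comes from the edges at the best vertex.

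The paper has four sections. Section 1 describes the measure and states the inequalities of \cite{CDP}. Section 2 collects what we need about the simplex and about orthant probabilities. We deal with relative maxima in Section 3, and with the absolute maximum in Section 4.

\section{Gaussian polynomials and their coefficients}

Throughout, $k\geq2$ and $N=n+1$. For a multi-index $\alpha\in\mathbb N_0^N$ with $|\alpha|=k$, put $m_\alpha=k!/\alpha!$. The standard Gaussian measure $W$ of the Bombieri norm \cite{BBEM} on the $k$-homogeneous polynomials over $\zR^N$ is the law of
$$
P(x)=\sum_{|\alpha|=k}m_\alpha\, g_\alpha\, x^\alpha,
$$
where the $g_\alpha$ are independent centered normal variables of variance $1/m_\alpha$. For $i\neq j$ we abbreviate
$$
g_i=g_{ke_i},\qquad g_{ij}=g_{(k-1)e_i+e_j},\qquad g'_{ij}=g_{(k-2)e_i+2e_j},
$$
and we do the same for any other family indexed by $\alpha$. When $k=2$, $g_{ij}=g_{ji}$ and $g'_{ij}=g_j$.

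We have $\zE P(x)P(y)=\langle x,y\rangle^k$. Hence the restriction of $P$ to a subspace is distributed according to the Gaussian measure of that subspace. Differentiating the covariance gives
\begin{multline}\label{gradcov}
\zE\,\langle\nabla P(x),v\rangle\langle\nabla P(y),w\rangle\\
=k\langle v,w\rangle\langle x,y\rangle^{k-1}+k(k-1)\langle v,y\rangle\langle x,w\rangle\langle x,y\rangle^{k-2}.
\end{multline}
If $T$ is the symmetric $k$-linear form with $T(x,\dots,x)=P(x)$, polarizing the covariance gives
\begin{equation}\label{perm}
\zE\,T(x_1,\dots,x_k)^2=\frac1{k!}\sum_\sigma\prod_{r=1}^k\langle x_r,x_{\sigma(r)}\rangle\leq\prod_{r=1}^k\Vert x_r\Vert^2,
\end{equation}
the sum being over the permutations of $\{1,\dots,k\}$.

Consider a simplex with vertices $v_1,\dots,v_N$. The \emph{Bernstein coefficient} $b_\alpha$ is the value of $T$ on a list in which each $v_i$ appears $\alpha_i$ times. In particular $b_i=P(v_i)$. If $t_i\geq0$ and $\sum t_i=1$, then
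\begin{equation}\label{bern}
P\Bigl(\sum_i t_iv_i\Bigr)=\sum_\alpha m_\alpha t^\alpha\, b_\alpha\qquad\text{and}\qquad\sum_\alpha m_\alpha t^\alpha=1.
\end{equation}

We will use the following case of \cite[Theorem 1]{CDP}. Symmetric matrices are ordered as quadratic forms.

\begin{theorem}[Chen, Dafnis, Paouris]\label{holder}
Let $Y_1,\dots,Y_N$ be centered, jointly Gaussian random vectors. Let $\Sigma$ be the (possibly singular) covariance matrix of $(Y_1,\dots,Y_N)$, and let $D$ be the block diagonal matrix formed by the covariance matrices of the $Y_i$. Let $q>0$ and let $h_1,\dots,h_N$ be nonnegative measurable functions. If $\Sigma\leq qD$, then
$$
\zE\prod_{i=1}^Nh_i(Y_i)\leq\prod_{i=1}^N\bigl(\zE\,h_i(Y_i)^q\bigr)^{1/q}.
$$
If $\Sigma\geq qD$, the opposite inequality holds.
\end{theorem}

\section{Vertices of the simplex and orthant probabilities}

The standard simplex $\Delta^+$ is the convex hull of $e_1,\dots,e_N$. Its center is $z=(1/N,\dots,1/N)$, and the zero-centered simplex $\Delta=\Delta^+-z$ has vertices $a_i=e_i-z$. It spans the $n$-dimensional subspace $S=z^\perp$, and $P|_S$ is the random polynomial in $n$ variables considered in \cite{PSZ}. The unit vectors $u_i=a_i/\Vert a_i\Vert$ satisfy
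\begin{equation}\label{frame}
\langle u_i,u_j\rangle=-\frac1n\quad(i\neq j),\qquad\sum_{j=1}^N\langle w,u_j\rangle^2=\frac Nn\Vert w\Vert^2\quad(w\in S).
\end{equation}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and set
$$
\Psi=1-\Phi,\qquad\ell=\sqrt{2\log n}.
$$
Recall that $\Psi(x)\leq e^{-x^2/2}$ for $x\geq0$, and that $\Psi(x)\sim\phi(x)/x$ as $x\to\infty$. We also have
\begin{gather}
\Psi(x+y)\leq e^{-xy}\,\Psi(x)\qquad(y\geq0),\label{tail}\\
|\log\Psi(x)-\log\Psi(y)|\leq(1+|x|+|y|)\,|x-y|.\label{lip}
\end{gather}
The first follows on integrating $\phi(t+y)\leq e^{-xy}\phi(t)$ over $t\geq x$. The second follows from $\phi(x)/\Psi(x)\leq1+|x|$, which is clear for $x\leq 0$ and is a consequence of Birnbaum's inequality \cite{Birnbaum} for $x>0$.

Let $Z,\xi_1,\dots,\xi_n$ be independent standard normal variables and $M_n=\max_j\xi_j$. For $m>0$ the variables $Z-\sqrt m\,\xi_j$ have common correlation $1/(m+1)$, so
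\begin{equation}\label{orth}
f\Bigl(n,\frac1{m+1}\Bigr)=\zE\,\Psi(\sqrt m\,M_n).
\end{equation}
The asymptotic behavior of \eqref{orth} is known: see Rinott and Rotar \cite{RR}, and \cite[Theorem 2.8]{Chen} for $m\geq1$. We give the standard argument, in the form we need.

\begin{lemma}\label{asym}
Fix $m>0$.
\begin{enumerate}
\item If $h\geq0$ is bounded and measurable, and $h(x)\sim c\,x^a\Psi(x)^m$ as $x\to\infty$, with $c>0$ and $a\in\zR$, then $\zE h(M_n)\sim c\,\Gamma(1+m)\,\ell^an^{-m}$. In particular
\begin{equation}\label{fasym}
f\Bigl(n,\frac1{m+1}\Bigr)\sim\frac{\Gamma(1+m)}{\sqrt m}\,\frac{(4\pi\log n)^{(m-1)/2}}{n^m}.
\end{equation}
\item If $0<\gamma\leq1$, $s_n=\sqrt m+O(n^{-\gamma})$ and $\delta_n=O(n^{-\gamma})$, then
$$
\zE\,\Psi(s_nM_n+\delta_n)=\bigl(1+O(n^{-\gamma}\log n)\bigr)\,f\Bigl(n,\frac1{m+1}\Bigr).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Put $H=h\circ\Psi^{-1}$, so that $H(u)\sim c\,(2\log(1/u))^{a/2}u^m$ as $u\to0$. Since $\Psi(M_n)$ is the minimum of $n$ independent uniform variables,
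$$
\zE h(M_n)=\int_0^nH(y/n)\,(1-y/n)^{n-1}\,dy.
$$
The range $y>\sqrt n$ contributes $O(e^{-\sqrt n})$. On $y\leq\sqrt n$, the integrand divided by $\ell^an^{-m}$ tends to $c\,y^me^{-y}$, and is at most a constant times $y^m(1+|\log y|)^{|a|/2}e^{-y/2}$. Dominated convergence gives the first claim. For \eqref{fasym}, use
$$
\Psi(\sqrt m\,x)\sim m^{-1/2}(2\pi)^{(m-1)/2}x^{m-1}\Psi(x)^m.
$$

For (2), the event $|M_n|>\sqrt{m+3}\,\ell$ has probability $O(n^{-m-2})$, which is absorbed by the error term because of \eqref{fasym}. Outside this event, \eqref{lip} gives $\Psi(s_nM_n+\delta_n)=(1+O(n^{-\gamma}\ell^2))\Psi(\sqrt m\,M_n)$.
\end{proof}

Let $A_i$ be the event that $P$ has a maximum at $a_i$ relative to a neighborhood in $\Delta$. Up to a null set, $A_i$ occurs exactly when $\langle\nabla P(a_i),a_i-a_j\rangle>0$ for all $j\neq i$. By \eqref{gradcov} these $n$ variables have common correlation $\rho_n$, where $1/\rho_n-1=n/(nk+k-1)$; this is \cite[(2.1)]{PSZ}. We write
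$$
p=W(A_i)=f(n,\rho_n)\leq\frac12,\qquad\lambda=Np.
$$
For fixed $k$, Lemma \ref{asym} with $m=1/k$ gives
\begin{equation}\label{lambda}
\lambda\sim\frac{\Gamma(1/k)}{\sqrt k}\,\frac{n^{1-1/k}}{(4\pi\log n)^{(k-1)/(2k)}}.
\end{equation}

\section{Relative maxima in high dimension}

Let $V=\sum_i\mathbf 1_{A_i}$ be the number of vertices of $\Delta$ at which $P$ has a relative maximum. If the $A_i$ were independent, $\zE\,\theta^V$ would equal $(1-p+p\theta)^N$. We will compare these two quantities for $\theta\geq0$. We take $0^0=1$, so that $\theta=0$ corresponds to $W(V=0)$.

The event $A_i$ is determined by the gradient $Y_i\in S$ of $P|_S$ at $u_i$. We first measure the dependence between these gradients.

\begin{lemma}\label{grad}
Let $\Sigma$ and $D$ be the matrices of Theorem \ref{holder} for the gradients $Y_1,\dots,Y_N$, and let $\ve=2k\,n^{2-k}$. Then $(1-\ve)D\leq\Sigma\leq(1+\ve)D$.
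\end{lemma}

\begin{proof}
Let $w=(w_1,\dots,w_N)\in S^N$. By \eqref{gradcov}, $\langle Dw,w\rangle\geq k\Vert w\Vert^2$ and
$$
\langle(\Sigma-D)w,w\rangle=\frac{k}{(-n)^{k-1}}\sum_{i\neq j}\langle w_i,w_j\rangle+\frac{k(k-1)}{(-n)^{k-2}}\sum_{i\neq j}\langle w_i,u_j\rangle\langle u_i,w_j\rangle.
$$
The first sum has absolute value at most $n\Vert w\Vert^2$. The second has absolute value at most $\sum_{i,j}\langle w_i,u_j\rangle^2\leq2\Vert w\Vert^2$, by the Cauchy--Schwarz inequality and \eqref{frame}. Thus $|\langle(\Sigma-D)w,w\rangle|\leq(2k-1)n^{2-k}\,k\Vert w\Vert^2\leq\ve\langle Dw,w\rangle$.
\end{proof}

For $k=2$ we have $\ve=4$, which is not small. In that case we integrate out the variables $g_i$ before applying Theorem \ref{holder}. Write $P(x)=\langle Gx,x\rangle$, where the symmetric matrix $G$ has entries $g_i$ on the diagonal and $g_{ij}$ off it, and set
$$
r_i=\frac1N\sum_{j\neq i}g_{ij},\qquad U_{ij}=g_{ij}+r_i-r_j,\qquad R_i=\max_{j\neq i}U_{ij}.
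$$
These variables are independent of $g_1,\dots,g_N$. Since $(Gz)_i=r_i+g_i/N$,
\begin{equation}\label{quad}
\frac12\langle\nabla P(a_i),a_j-a_i\rangle=\langle G(e_i-z),e_j-e_i\rangle=U_{ij}-\frac nNg_i-\frac{g_j}N.
\end{equation}
Replacing $g_j/N$ by a constant $\delta$ leads us to
$$
V_\delta=\#\Bigl\{i: R_i<\frac nNg_i+\delta\Bigr\}.
$$

\begin{lemma}\label{quadratic}
Let $k=2$, $\delta=\pm n^{-2/3}$, and fix $\theta_0\geq1$. Uniformly for $0\leq\theta\leq\theta_0$,
$$
\log\zE\,\theta^{V_\delta}=(\theta-1)\lambda+O(1/\ell).
$$
\end{lemma}

\begin{proof}
Given all the $g_{ij}$, the $N$ events counted by $V_\delta$ are independent, with probabilities $p_i=\Psi(y_i)$, where $y_i=\frac Nn(R_i-\delta)$. Hence
\begin{equation}\label{prod}
\zE\,\theta^{V_\delta}=\zE\prod_{i=1}^N\bigl(1+(\theta-1)p_i\bigr).
\end{equation}

We begin with the first two moments of $p_1$. For $i\neq j$ we have $\zE g_{ij}^2=1/2$, $\zE g_{ij}r_i=1/(2N)$, $\zE r_i^2=n/(2N^2)$ and $\zE r_ir_j=1/(2N^2)$, while $g_{ij}$ is independent of $r_l$ for $l\notin\{i,j\}$. It follows that the row $(U_{ij})_{j\neq i}$ has variances $\beta^2+\omega^2$ and covariances $\omega^2$, where
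$$
\beta^2=\frac12-\frac1{2N}-\frac1{N^2},\qquad\omega^2=\frac3{2N}-\frac1{N^2}.
$$
So $R_i$ is distributed as $\beta M_n+\omega Z$, and
$$
\zE p_1=\zE\,\Psi\Bigl(\frac{\beta M_n-\delta}\tau\Bigr),\qquad\tau^2=\frac{n^2}{N^2}+\omega^2=1+O(1/n).
$$
By Lemma \ref{asym} with $m=1/2$, both $\zE p_1$ and $p$ equal $(1+O(n^{-2/3}\log n))f(n,2/3)$, and $f(n,2/3)=O(n^{-1/2})$. Therefore
\begin{equation}\label{first}
N\,\zE p_1=\lambda+O(n^{-1/6}\log n).
\end{equation}
Outside an event of probability $O(n^{-3})$ we have $|M_n|,|Z|\leq2\ell$. There $y_1=M_n/\sqrt2+O(\ell/\sqrt n)$, so $p_1\leq2\Psi(M_n/\sqrt2)$ for large $n$, by \eqref{lip}. Now $\Psi(x/\sqrt2)^2$ is asymptotic to a constant times $x^{-1}\Psi(x)$, and Lemma \ref{asym} gives
\begin{equation}\label{second}
N\,\zE p_1^2=O(1/\ell).
\end{equation}

Next we bound \eqref{prod} from above. The array $(U_{ij})_{i\neq j}$ is a linear image of the standard Gaussian vector $(\sqrt2g_{ij})_{i<j}$, whose squared norm is $\sum_{i\neq j}g_{ij}^2$. Since $\sum_{i\neq j}r_i^2=n\sum_ir_i^2\leq\sum_{i\neq j}g_{ij}^2$, this linear map has norm at most $3$. The covariance matrix of the array is thus at most $9I$, while that of each row is at least $\beta^2I\geq I/3$ for large $n$. So Theorem \ref{holder} applies to the rows with $q=27$. As $(1+x)^{27}\leq1+27x+Cx^2$ on $[-1,\theta_0]$, we get
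$$
\log\zE\,\theta^{V_\delta}\leq\frac N{27}\log\zE\bigl(1+(\theta-1)p_1\bigr)^{27}\leq(\theta-1)N\,\zE p_1+C'N\,\zE p_1^2.
$$

For the lower bound, put $x=(\theta-1)p_1$. Jensen's inequality in \eqref{prod} gives $\log\zE\,\theta^{V_\delta}\geq N\,\zE\log(1+x)$. If $y_1\geq0$, then $x\geq-1/2$ and $\log(1+x)\geq x-x^2$. In any case
$$
\log(1+x)-x\geq\log\Phi(y_1)-\theta_0\geq-C(1+y_1^2).
$$
For large $n$, the event $y_1<0$ forces $M_n\leq1$ or $\omega Z\leq-1/2$, so its probability is exponentially small in $n$. Also $\zE y_1^4=O(n)$. By the Cauchy--Schwarz inequality, for some $c>0$,
$$
\log\zE\,\theta^{V_\delta}\geq(\theta-1)N\,\zE p_1-\theta_0^2N\,\zE p_1^2-O(e^{-cn}).
$$
The lemma now follows from \eqref{first} and \eqref{second}.
\end{proof}

\begin{theorem}\label{relative}
For each $\theta_0\geq1$ there are constants $C$ and $n_0$ such that, for all $n\geq n_0$, $k\geq2$ and $0\leq\theta\leq\theta_0$,
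$$
\left|\log\frac{\zE\,\theta^V}{(1-p+p\theta)^{n+1}}\right|\leq
\begin{cases}
C(\log n)^{-1/2}&\text{if }k=2,\\
Ck\,n^{3-k}p&\text{if }k\geq3.
\end{cases}
$$
\end{theorem}

\begin{proof}
Let $k\geq3$ and $n\geq12$, so that $\ve\leq6/n\leq1/2$. Put $L(q)=q^{-1}\log(1-p+p\theta^q)$. Apply Theorem \ref{holder} to the functions equal to $\theta$ on $A_i$ and to $1$ elsewhere. By Lemma \ref{grad},
$$
NL(1-\ve)\leq\log\zE\,\theta^V\leq NL(1+\ve).
$$
For $1/2\leq q\leq3/2$ and $\theta\leq\theta_0$ we have $1-p+p\theta^q\geq1/2$, and $\theta^q$ is bounded together with its derivative in $q$. Hence $|L'(q)|\leq Cp$, with $C$ depending only on $\theta_0$. Thus $|\log\zE\,\theta^V-NL(1)|\leq CNp\,\ve$, as required.

Now let $k=2$ and $\delta=n^{-2/3}$, and let $\Omega$ be the event that $|g_j|<N\delta$ for all $j$. Then $W(\Omega^c)\leq2N\exp(-n^{2/3}/2)$. On $\Omega$, \eqref{quad} shows that $V_{-\delta}\leq V\leq V_\delta$ almost surely, so $\theta^V$ lies between $\theta^{V_{-\delta}}$ and $\theta^{V_\delta}$.

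If $X$ is any of $V$, $V_{-\delta}$, $V_\delta$, then $\zE\,\theta^{2X}\leq e^{C\lambda}$. For $V$ this follows from Lemma \ref{grad} and Theorem \ref{holder} with $q=5$, and for the other two from Lemma \ref{quadratic} with $\theta_0^2$ in place of $\theta_0$. Since $\lambda=O(\sqrt n)$, the Cauchy--Schwarz inequality gives
$$
\zE\bigl[\theta^X\mathbf 1_{\Omega^c}\bigr]\leq\exp(-n^{2/3}/5)=o(e^{-\lambda}/\ell)
$$
for large $n$. By Lemma \ref{quadratic}, then, $\log\zE\,\theta^V=(\theta-1)\lambda+O(1/\ell)$. Finally, $N\log(1-p+p\theta)=(\theta-1)\lambda+O(Np^2)$, and $Np^2=O(1/\ell)$ by \eqref{lambda}.
\end{proof}

\begin{corollary}\label{none}
As $n\to\infty$, uniformly in $k\geq2$, the probability that $P$ has no relative maximum at any vertex of $\Delta$ is
$$
W(V=0)=(1+o(1))\bigl(1-f(n,\rho_n)\bigr)^{n+1}.
$$
For fixed $k\geq2$ we have $-\log W(V=0)\sim\lambda$, with $\lambda$ as in \eqref{lambda}, and $(V-\lambda)/\sqrt\lambda$ converges in distribution to a standard normal variable.
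\end{corollary}

\begin{proof}
The bound in Theorem \ref{relative} tends to zero uniformly in $k$, because $p\to0$ when $k=3$, and $kn^{3-k}\leq4/n$ when $k\geq4$. Taking $\theta=0$ gives the first claim. For fixed $k$ we have $p\to0$ and $\lambda\to\infty$, which gives the second. Taking $\theta=e^{t/\sqrt\lambda}$ with $t\in\zR$ fixed,
$$
\log\zE\,e^{tV/\sqrt\lambda}=N\log\bigl(1+p(e^{t/\sqrt\lambda}-1)\bigr)+o(1)=t\sqrt\lambda+\frac{t^2}2+o(1).
$$
Convergence of the moment generating functions gives the third claim.
\end{proof}

\section{The absolute maximum in high dimension}

In this section $K$ is either $\Delta$ or $\Delta^+$. We denote its vertices by $v_i$ (so $v_i=a_i$ or $v_i=e_i$) and the corresponding Bernstein coefficients by $b_\alpha$. Put
$$
B=\max_ib_i,\qquad F=\Bigl\{\max_KP>B\Bigr\},\qquad Q(n,k)=W(F).
$$
Thus $F$ is the event that the absolute maximum over $K$ is not attained at a vertex. Until the end of the proof of Theorem \ref{absolute}, $k$ is fixed, $n$ is large, and constants may depend on $k$. Let $M=\max_ig_i$, attained at the index $i_*$, and set
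$$
\eta=n^{-1/3},\qquad\delta=n^{-1/7}.
$$

Call a multi-index $\alpha$ \emph{high} if $g_\alpha>\ell-2$, and call it an \emph{edge index} if it has the form $(k-1)e_i+e_j$ with $i\neq j$. Let $\cG$ be the event on which the following four conditions hold.
\begin{itemize}
\item[(G1)] $M\geq\ell-1$, and for every $\alpha$, $|g_\alpha|\leq k\ell$ and $|b_\alpha-g_\alpha|\leq\eta$.
\item[(G2)] Every high multi-index is an edge index or has the form $ke_i$.
\item[(G3)] Each $i$ lies in the support of at most two high edge indices if $k=2$, and of at most one if $k\geq3$.
\item[(G4)] If $(k-1)e_i+e_j$ is a high edge index, then $\min(g_i,g_j)\leq3\ell/4$ if $k=2$, and $g'_{ij}\leq3\ell/4$ if $k\geq3$.
\end{itemize}

\begin{lemma}\label{good}
$W(\cG^c)\leq n^{1-k-1/8+o(1)}$.
\end{lemma}

\begin{proof}
We have $W(M<\ell-1)\leq\exp(-N\Psi(\ell-1))\leq\exp(-ce^\ell/\ell)$, which is smaller than any power of $n$. If $K=\Delta^+$, then $b_\alpha=g_\alpha$. If $K=\Delta$, change the arguments of $T$ from $e_i$ to $a_i$ one at a time. Since $\Vert z\Vert=N^{-1/2}$ and $\Vert a_i\Vert\leq1$, \eqref{perm} shows that $b_\alpha-g_\alpha$ has standard deviation at most $k/\sqrt N$. There are at most $N^k$ multi-indices, so the remaining conditions in (G1) fail with probability at most
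$$
2N^k\bigl(n^{-k^2}+e^{-n^{1/3}/(2k^2)}\bigr)=O(n^{-k}).
$$

A given $\alpha$ is high with probability at most $n^{-m_\alpha+o(1)}$, and there are $O(n^r)$ multi-indices with support of size $r$. Those excluded in (G2) satisfy $m_\alpha\geq k+r$. Indeed, if $r=2$ both entries are at least $2$, so $k\geq4$ and $m_\alpha\geq\binom k2\geq k+2$. If $r\geq3$, then $m_\alpha\geq k(k-1)\geq2k\geq k+r$. Hence (G2) fails with probability at most $n^{-k+o(1)}$.

By independence, (G3) fails with probability at most $n^{4-6+o(1)}$ if $k=2$, and at most $n^{3-2k+o(1)}$ if $k\geq3$. Both are at most $n^{-k+o(1)}$. Likewise (G4) fails with probability at most $n^{2-2-9/8+o(1)}$ if $k=2$. If $k\geq3$, then $g'_{ij}$ has variance at most $1/3$, and the bound is $n^{2-k-27/16+o(1)}$.
\end{proof}

On $\cG$, the event $F$ can be compared with conditions on single coefficients. For $y\geq0$ define
$$
\psi(y)=\max\Bigl\{\min(y,2\ell),\ \sqrt{y\ell/5}\Bigr\}.
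$$

\begin{lemma}\label{edges}
For large $n$, the following hold on $\cG$.
\begin{enumerate}
\item If $g_{i_*j}>M+\delta$ for some $j\neq i_*$, then $F$ occurs.
\item If $F$ occurs, then $g_{ij}>M-\delta+\psi(M-g_i)/k$ for some $i\neq j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $d_\alpha=B-b_\alpha$, so that every $d_i\geq0$. By \eqref{bern} and (G1), for $x=\sum t_iv_i\in K$,
\begin{equation}\label{gap}
B-P(x)=\sum_\alpha m_\alpha t^\alpha d_\alpha,\qquad|d_\alpha-(M-g_\alpha)|\leq2\eta.
\end{equation}

For (1), take $x=(1-t)v_{i_*}+tv_j$ with $t=\delta/\ell^2$. We have $d_{i_*}\leq2\eta$, $d_{i_*j}\leq2\eta-\delta$, and $d_\alpha\leq3k\ell$ for all $\alpha$. The multi-indices with $\alpha_j\geq2$ have total weight at most $k^2t^2$ in \eqref{gap}. Therefore
$$
B-P(x)\leq2\eta-kt(1-t)^{k-1}(\delta-2\eta)+3k^3\ell t^2=-(k+o(1))\frac{\delta^2}{\ell^2}<0.
$$

We turn to (2). If $d_\alpha<0$, then $g_\alpha>M-2\eta>\ell-2$, so $\alpha$ is a high edge index by (G2). Represent each such $\alpha$ once as $(k-1)e_i+e_j$, choosing $d_i\leq d_j$ when $k=2$, and let $\mathcal E$ be the resulting set of pairs $(i,j)$. By (G1) and (G4),
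$$
d'_{ij}\geq\ell-1-\frac{3\ell}4-2\eta\geq\frac\ell5\qquad\text{for }(i,j)\in\mathcal E.
$$
Let $\kappa=1/2$ if $k=2$, and $\kappa=1$ otherwise. We claim that
\begin{equation}\label{forms}
B-P(x)\geq\sum_{(i,j)\in\mathcal E}t_i^{k-2}\Bigl[\kappa\,d_i\,t_i^2+k\,d_{ij}\,t_it_j+\kappa\binom k2d'_{ij}\,t_j^2\Bigr].
\end{equation}
Each negative term of \eqref{gap} appears exactly once on the right. The other terms on the right are $\kappa$ times the nonnegative terms of \eqref{gap} with indices $ke_i$ and $(k-2)e_i+2e_j$. By (G3), each of these is used at most $1/\kappa$ times. This proves \eqref{forms}.

If $F$ occurs, one of the quadratic forms in brackets takes a negative value, so its discriminant is positive:
$$
(k\,d_{ij})^2>2\kappa^2k(k-1)\,d_i\,d'_{ij}.
$$
If $k=2$, the right side is $d_id_j\geq\max(d_i^2,\,d_i\ell/5)$. If $k\geq3$, it is at least $12d_i\ell/5\geq2d_i\ell$. In both cases it is at least $\psi(d_i)^2$, and so $-d_{ij}>\psi(d_i)/k$. Finally, \eqref{gap} gives
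$$
g_{ij}-M\geq-d_{ij}-2\eta,\qquad|\psi(d_i)-\psi(M-g_i)|\leq\max\bigl(2\eta,\sqrt{2\eta\ell/5}\bigr).
$$
Both error terms are $o(\delta)$, and (2) follows.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{absolute}
Let $k\geq2$ be fixed, and let $K$ be $\Delta$ or $\Delta^+$. As $n\to\infty$, the probability that a $k$-homogeneous polynomial does not attain its absolute maximum over $K$ at a vertex is
$$
Q(n,k)=\Bigl(1+O\Bigl(\frac1{\log n}\Bigr)\Bigr)\,n\,f\Bigl(n+1,\frac1{k+1}\Bigr)\sim\frac{k!}{\sqrt k}\,\frac{(4\pi\log n)^{(k-1)/2}}{n^{k-1}}.
$$
\end{theorem}

\begin{proof}
Write $f_*=f(N,1/(k+1))=\zE\,\Psi(\sqrt kM)$. The last equivalence in the statement follows from \eqref{fasym} with $m=k$. In particular $f_*$ has order $\ell^{k-1}n^{-k}$, and Lemma \ref{good} gives $W(\cG^c)=o(nf_*/\log n)$.

We begin with the lower bound. Given $g_1,\dots,g_N$, the $n$ events $g_{i_*j}>M+\delta$ are independent, each with probability $s=\Psi(\sqrt k(M+\delta))$. One of them occurs with probability $1-(1-s)^n\geq ns(1-ns)$, and $ns\leq n^{-1/2}$ when $M\geq\ell-1$. By Lemma \ref{edges}(1),
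$$
Q(n,k)\geq(1-n^{-1/2})\,n\,\bigl(\zE s-W(M<\ell-1)\bigr)-W(\cG^c).
$$
Lemma \ref{asym} gives $\zE s=(1+O(\delta\log n))f_*$, and $W(M<\ell-1)$ is smaller than any power of $n$. The lower bound follows.

For the upper bound, put $\mu=M-\delta$, and let $\chi$ be the indicator of the event $\ell-1\leq M\leq k\ell$. Given $g_1,\dots,g_N$, the inequality in Lemma \ref{edges}(2) holds for the pair $(i,j)$ with probability
$$
\Psi\Bigl(\sqrt k\,\mu+\frac{\psi(M-g_i)}{\sqrt k}\Bigr)\leq\Psi(\sqrt k\,\mu)\,e^{-\mu\psi(M-g_i)},
$$
by \eqref{tail}. Summing over the pairs,
\begin{equation}\label{union}
W(F\cap\cG)\leq n\,\zE\Bigl[\chi\,\Psi(\sqrt k\,\mu)\Bigl(1+\sum_{i\neq i_*}e^{-\mu\psi(M-g_i)}\Bigr)\Bigr].
\end{equation}

Now condition on $i_*$ and $M$, with $\chi=1$, so that $\mu\geq\ell/2$. For $i\neq i_*$, the variable $M-g_i$ has density
$$
\frac{\phi(M-y)}{\Phi(M)}\leq2\phi(M)\,e^{My-y^2/2},\qquad y>0.
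$$
For $y>2\ell$ we have $e^{-\mu\psi(y)}\leq e^{-\ell^2}=n^{-2}$. For $y\leq2\ell$ we have $\psi(y)\geq y$ and
$$
My-\mu\psi(y)=\delta y-\mu(\psi(y)-y)\leq1-\frac\ell2\,(\psi(y)-y).
$$
If moreover $y\leq\ell/20$, then $\psi(y)-y\geq\frac12\sqrt{y\ell/5}$. Hence
\begin{align*}
\zE\bigl[e^{-\mu\psi(M-g_i)}\bigm|i_*,M\bigr]&\leq2e\,\phi(M)\Bigl(\int_0^\infty e^{-\sqrt{\ell^3y/80}}\,dy+\int_{\ell/20}^\infty e^{-y^2/2}\,dy\Bigr)+\frac1{n^2}\\
&\leq C\phi(M)\,\ell^{-3}+\frac1{n^2}.
\end{align*}
Also $\Psi(\sqrt k\,\mu)\leq(1+C\delta\ell)\Psi(\sqrt kM)$ when $\chi=1$, by \eqref{lip}. Inserting these bounds in \eqref{union},
$$
W(F\cap\cG)\leq(1+C\delta\ell)\,n\Bigl(\Bigl(1+\frac1n\Bigr)f_*+\frac{Cn}{\ell^3}\,\zE\bigl[\Psi(\sqrt kM)\phi(M)\bigr]\Bigr).
$$
The function $\Psi(\sqrt kx)\phi(x)$ is asymptotic to a constant times $x^k\Psi(x)^{k+1}$. By Lemma \ref{asym}, the last expectation is $O(\ell^kn^{-k-1})=O(\ell f_*/n)$. We conclude that $W(F\cap\cG)\leq(1+O(\ell^{-2}))\,nf_*$, and adding $W(\cG^c)$ gives the upper bound.
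\end{proof}

To let the degree grow with the dimension we need one more estimate.

\begin{lemma}\label{large}
There is an absolute constant $k_0$ such that $Q(n,k)\leq n^{-2}$ whenever $n\geq k_0$ and $k\geq k_0$.
\end{lemma}

\begin{proof}
By homogeneity we may dilate $K$ so that its vertices $v_i$ are unit vectors. Then $|\langle v_i,v_j\rangle|\leq1/n$ for $i\neq j$. We now let $b_\alpha$ denote the Bernstein coefficients for the dilated simplex. The $b_i$ have variance one and covariance matrix at most $2I$, so Theorem \ref{holder} gives, uniformly in $k$,
\begin{equation}\label{Blow}
W(B\leq3\ell/4)\leq\Phi(3\ell/4)^{N/2}\leq\exp(-n^{7/16+o(1)}).
\end{equation}

Let $\alpha$ be a multi-index with $\nu=k-\max_i\alpha_i\geq1$. There is a set $J$ of indices for which $s=\sum_{i\in J}\alpha_i$ satisfies $\nu/3\leq s\leq k/2$. Indeed, if some $\alpha_i\geq k/2$, take the complement of $\{i\}$. If the largest entry $\alpha_i$ lies in $[k/3,k/2)$, take $\{i\}$. Otherwise add indices until the sum first reaches $k/3$; the sum is then less than $2k/3$, and we take this set or its complement.

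Write $b_\alpha=T(x_1,\dots,x_k)$, where each $x_r$ is a vertex, and let $\Lambda$ be the set of the $s$ positions occupied by vertices with index in $J$. If $r\in\Lambda$ and $\sigma(r)\notin\Lambda$, then $|\langle x_r,x_{\sigma(r)}\rangle|\leq1/n$. A uniformly chosen permutation sends $h$ given positions into $\Lambda$ with probability at most $(s/k)^h$. So by \eqref{perm}, expanding the product,
$$
\zE b_\alpha^2\leq\frac1{k!}\sum_\sigma\prod_{r\in\Lambda}\Bigl(\frac1n+\mathbf 1_{\{\sigma(r)\in\Lambda\}}\Bigr)\leq\Bigl(\frac1n+\frac sk\Bigr)^s.
$$
For $n\geq4$ the base is at most $3/4$. Choose $s_0$ such that $s(3/4)^s\leq1/30$ for all $s\geq s_0$. If $s<s_0$, then $s(1/n+s/k)^s\leq s_0(1+s_0)/k_0$, which is at most $1/30$ for large $k_0$. In both cases $\zE b_\alpha^2\leq1/(30s)\leq1/(10\nu)$, and so $W(b_\alpha>3\ell/4)\leq n^{-5\nu}$.

At most $N^{\nu+1}$ multi-indices have a given value of $\nu$. By \eqref{bern}, $F$ requires $b_\alpha>B$ for some $\alpha$, and such an $\alpha$ has $\nu\geq1$. Together with \eqref{Blow} this gives
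$$
Q(n,k)\leq W(B\leq3\ell/4)+\sum_{\nu\geq1}N^{\nu+1}n^{-5\nu}=O(n^{-3}),
$$
with an absolute constant. It only remains to increase $k_0$.
\end{proof}

\begin{theorem}\label{uniform}
Let $K$ be $\Delta$ or $\Delta^+$. As $n\to\infty$,
$$
\sup_{k\geq2}Q(n,k)\sim\frac{2\sqrt{2\pi\log n}}n.
$$
In particular, with probability $1-O(\sqrt{\log n}/n)$, uniformly in the degree $k\geq2$, each of $\max_KP$, $\min_KP$ and $\max_K|P|$ is attained at a vertex.
\end{theorem}

\begin{proof}
By Theorem \ref{absolute}, $Q(n,2)\sim2\sqrt{2\pi\log n}/n$, and $Q(n,k)=o(Q(n,2))$ for each of the finitely many degrees $3\leq k<k_0$. By Lemma \ref{large}, the same holds uniformly for $k\geq k_0$. The last statement follows because $-P$ has the same distribution as $P$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBEM} B. Beauzamy, E. Bombieri, P. Enflo and H. L. Montgomery, Products of polynomials in many variables, \emph{J. Number Theory} 36 (1990), 219--245.

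\bibitem{Birnbaum} Z. W. Birnbaum, An inequality for Mill's ratio, \emph{Ann. Math. Statist.} 13 (1942), 245--246.

\bibitem{CZ} D. Carando and I. Zalduendo, Where do homogeneous polynomials attain their norm?, \emph{Publ. Math. Debrecen} 63 (2003), 19--28.

\bibitem{CDP} W.-K. Chen, N. Dafnis and G. Paouris, Improved H\"older and reverse H\"older inequalities for Gaussian random vectors, \emph{Adv. Math.} 280 (2015), 643--689; arXiv:1306.2410.

\bibitem{Chen} X. Chen, Singleton optimality in standard quadratic programs with the GOE, arXiv:2605.18620 (2026).

\bibitem{CP} X. Chen and J. Peng, New analysis on sparse solutions to random standard quadratic optimization problems and extensions, \emph{Math. Oper. Res.} 40 (2015), 725--738.

\bibitem{KLP} E. de Klerk, M. Laurent and P. A. Parrilo, A PTAS for the minimization of polynomials of fixed degree over the simplex, \emph{Theoret. Comput. Sci.} 361 (2006), 210--225.

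\bibitem{PGV} D. P\'erez-Garc\'ia and I. Villanueva, Where do homogeneous polynomials on $\ell_1^n$ attain their norm?, \emph{J. Approx. Theory} 127 (2004), 124--133.

\bibitem{PSZ} D. Pinasco, E. Smucler and I. Zalduendo, Orthant probabilities and the attainment of maxima on a vertex of a simplex, \emph{Linear Algebra Appl.} 610 (2021), 785--803. Numbering refers to arXiv:2004.04682.

\bibitem{PZ1} D. Pinasco and I. Zalduendo, A probabilistic approach to polynomial inequalities, \emph{Israel J. Math.} 190 (2012), 67--82.

\bibitem{PZ2} D. Pinasco and I. Zalduendo, On the measure of polynomials attaining maxima on a vertex, \emph{Math. Inequal. Appl.} 22 (2019), 421--432.

\bibitem{PZ3} D. Pinasco and I. Zalduendo, Almost norming vertices for homogeneous polynomials on the cube, arXiv:2609.32526 (2026).

\bibitem{RR} Y. Rinott and V. Rotar, A remark on quadrant normal probabilities in high dimensions, \emph{Statist. Probab. Lett.} 51 (2001), 47--51.

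\end{thebibliography}

\end{document}
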